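# MASTER FUNDS WITHOUT HINDSIGHT: SCALES OF DEVIATION MEASURES AND EXPECTED UTILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A master fund for a given period can be computed only when the period is over. We ask when a trader with a risk-free instrument, short sales and bounded positions can match its performance on every long, bounded sequence of returns. All deviation measures considered are law invariant, finite and continuous on $\mathcal L^2$. A necessary and sufficient condition is obtained for coherent performance indices given by scales of deviation measures that increase continuously from zero to the worst case. Unless the scale contains a gain-loss criterion, the condition is that the index comes from one expected utility, evaluated at optimal leverage. The scale of conditional value-at-risk (CVaR) qualifies, and no other mixture of CVaR deviations belongs to a scale that does. For the ratio of mean to one fixed deviation measure, the fraction of the hindsight ratio that can be secured tends to 1, as that ratio tends to 0, exactly for the asymmetric $\mathcal L^p$ deviations from the mean. For CVaR deviation at a fixed level $\alpha\le1/4$, the fraction is at most $3/4$.

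**Keywords:** *deviation measures, master funds, risk identifiers, acceptability indices, expected utility, conditional value-at-risk, online learning.*

## 1 Introduction

Replacing standard deviation by a general deviation measure leaves much of portfolio theory intact. Rockafellar, Uryasev and Zabarankin [11] showed that the resulting master funds are characterized by CAPM-like equations, with betas computed from risk identifiers. They left open whether these funds, separately or together, can have a predictive role, and they singled out lower semideviation as a candidate.

One requirement for such a role can be examined without a statistical model. The factor should be something that could have been held at the time. Moreover, a factor with positive mean that satisfies the CAPM-like equations over a period has a mean-to-deviation ratio at least that of every fixed portfolio over that period. This follows directly from the definition of a risk identifier. We therefore ask which performance criteria allow the best fixed portfolio to be matched without hindsight.

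The main result, Theorem 1, answers this for scales of coherent criteria, as specified in Definition 2 below. Apart from a fully described role for the gain-loss ratio, the best fixed portfolio can be matched if and only if the entire scale comes from a single utility function. No independence axiom, smoothness or strict convexity is assumed. Theorem 2 deduces a characterization of CVaR among its mixtures. Theorem 3 treats the basic model of [11], with one fixed deviation measure, and identifies the measures for which the relative cost of lacking hindsight vanishes at small risk premia. Lower semideviation is among them.

The closest earlier work is that of Even-Dar, Kearns and Wortman [7]. They proved that a fully invested trader cannot match the best Sharpe ratio or mean-variance score. Their argument, like that of Mannor, Tsitsiklis and Yu [10], uses sequences with a common beginning and different endings, and we borrow this device. Online CVaR constraints have been studied for stationary ergodic markets [13] and for adversarial risk control [5]. Those papers treat particular criteria, whereas our aim is a classification. Kupper and Schachermayer [8] derive expected utility from law invariance and recursive time consistency. We impose no recursion, and CVaR, which fails their requirement, meets ours.

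Our scales are essentially the law invariant acceptability indices of Cherny and Madan [6]. Expected utility at optimal leverage underlies the generalized Sharpe ratios of Hodges and Černý; see [4]. That it can be matched online is a short consequence of Zinkevich's theorem [14]. The main work here is the converse.

Section 2 gives examples, and Section 3 develops the tools. Section 4 contains the classification, and Section 5 returns to the basic portfolio model. We first fix the terminology.

Random variables belong to $\mathcal L^2$ of an atomless probability space, $X_\pm=\max\{0,\pm X\}$, and infima and suprema are essential. A *deviation measure* satisfies

(D1) $\mathcal D(X+C)=\mathcal D(X)$ for constants $C$,

(D2) $\mathcal D(\lambda X)=\lambda\mathcal D(X)$ for $\lambda\ge0$,

(D3) $\mathcal D(X+X')\le\mathcal D(X)+\mathcal D(X')$,

(D4) $\mathcal D(X)>0$ for nonconstant $X$.

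**Throughout, deviation measures are finite, continuous and law invariant.** We write $\mathcal R(X)=\mathcal D(X)-EX$, carrying over any subscript or tilde. This risk measure is coherent exactly when

(D5) $\mathcal D(X)\le EX-\inf X$ for all $X$.

The set $\mathcal Q(X)$ of *risk identifiers* of $X$ consists of the $Q\in\mathcal L^2$ with $EQ=1$ and
$$E[(1-Q)Y]\le\mathcal D(Y)\ \text{ for all }Y,\quad\text{with equality at }Y=X. \tag{1.1}$$
It equals $1-\partial\mathcal D(X)$, so it is nonempty and convex. Under D5 its elements are nonnegative [11, (1.3) and Proposition 1].

A *history* is a sequence $r_1,\dots,r_T$ of excess return vectors in the unit ball of $\mathbb R^n$. A *rule* chooses positions $x_t$ in the unit ball using $T$, the returns $r_1,\dots,r_{t-1}$, and possibly private randomization. Its gains are $y_t=x_t\cdot r_t$. We regard $y$, and the gains $x\cdot r$ of a fixed portfolio, as random variables by weighting the dates equally.

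**Definition 1** (securing performance)**.** *A family of pairs $(\mathcal D,\tilde{\mathcal D})$ can be secured if the following holds for every finite subfamily, every $n$ and every $\varepsilon>0$. There are $\eta>0$ and, for each large $T$, a rule such that on every history, with probability at least $2/3$, all pairs in the subfamily satisfy*
$$\min_{|x|\le1}\mathcal R(x\cdot r)\le-\varepsilon\quad\Longrightarrow\quad\tilde{\mathcal R}(y)\le-\eta .$$

Thus, whenever some fixed portfolio passes the first test with a margin, the trader must pass the second with a margin. The fixed margin $\eta$ excludes doubling strategies played with vanishing stakes. By homogeneity, any other fixed bound on positions gives the same definition.

**Definition 2** (scales and tracking)**.** *A scale is a family $\mathcal D_s$, $s>0$, of deviation measures satisfying D5 such that, for each $X$, the function $s\mapsto\mathcal D_s(X)$ is continuous and nondecreasing, has limits $0$ and $EX-\inf X$ at $0$ and $\infty$, and increases strictly while below the latter limit. The scale is trackable if the pairs $(\mathcal D_s,\mathcal D_s)$ can be secured.*

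A scale rates $X$ by the supremum of the levels $s$ with $EX>\mathcal D_s(X)$. If the highest rating among fixed portfolios is $s\in(0,\infty)$, a portfolio attaining it maximizes $EX/\mathcal D_s(X)$. After normalization it is a master fund for $\mathcal D_s$. Trackability means that this rating can be matched without hindsight.

## 2 Key Examples of Scales With Their Utilities

For a finite concave function $u$ on $\mathbb R$ with $u(0)=0$, put
$$H_u(X)=\sup_{\ell\ge0}Eu(\ell X).$$
We call $u$ a *utility* if it is also nondecreasing with $u'(0+)>0$. Its inner and outer slope ratios are
$$j(u)=\frac{u'(0-)}{u'(0+)}\in[1,\infty),\qquad J(u)=\frac{u'(-\infty)}{u'(+\infty)}\in[j(u),\infty].$$

**Example 1** (the CVaR scale)**.** *The deviations $\mathcal D_s(X)=\mathrm{CVaR}_\alpha(X-EX)$, with $\alpha=1/(1+s)$, form a scale. With $u(v)=\min\{v,1\}$, one has $\mathcal R_s(X)<0$ exactly when $H_u(X)>1-\alpha$.*

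**Detail.** The scale properties follow because $\mathrm{CVaR}_\alpha$ is the average loss over the worst fraction $\alpha$ of outcomes. Also $\mathrm{CVaR}_\alpha(X)=\min_C\{\alpha^{-1}E[C-X]_+-C\}$. This is negative exactly when $E[1-X/C]_+<\alpha$ for some $C>0$. The computation is the one behind buffered probability [9]. □

**Example 2** (gain-loss and Sortino scales)**.** *For $\rho\ge1$ and $\kappa\ge0$ with $(\rho,\kappa)\ne(1,0)$, there is a deviation measure satisfying D5 for which*
$$\mathcal R(X)<0\iff EX_+-\rho EX_->\kappa\|X_-\|_2. \tag{2.1}$$
*For $\kappa=0$ we call it a gain-loss deviation, and (2.1) says that $H_u(X)>0$ for $u(v)=v_+-\rho v_-$. For $\kappa>0$ it says that $H_u(X)>\kappa^2/2$ for $u(v)=v_+-\rho v_--v_-^2/2$. Each of the following choices of $(\rho,\kappa)$ gives a scale:*
$$(1+s,\,0),\qquad(1,\,s),\qquad(1+\min\{s,1\},\,[s-1]_+).$$

**Detail.** The difference of the two sides of the inequality in (2.1) is concave, positively homogeneous, monotone and Lipschitz in $X$. It rises by at least $C$ when a constant $C>0$ is added. Define $\mathcal R(X)$ as the constant whose addition makes it vanish. The axioms follow from these properties, and the formulas for $H_u$ follow by maximizing in $\ell$. □

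The first scale corresponds to the gain-loss ratio of Bernardo and Ledoit [2], and its risk measures are expectiles [1]. The third shows that a scale can change from gain-loss comparisons to a fixed utility.

## 3 Conditions for Securing Performance

**Proposition 1** (consequences of law invariance)**.**

(a) *$\mathcal D$ is weakly continuous on the compact set of laws on any interval $[-L,L]$.*

(b) *Let $Q\in\mathcal Q(Y)$. Suppose $Q\ge w$ on an event $B$ and $Q\le w$ on an event $B'$, one of these inequalities being strict throughout. Then $\sup_BY\le\inf_{B'}Y$.*

(c) *If $X$ has a positive density on $\mathbb R$, every $Q\in\mathcal Q(X)$ equals $q(X)$ for a nonincreasing, nonconstant $q:\mathbb R\to\mathbb R$. Moreover $q(X')\in\mathcal Q(X')$ whenever $X'$ has the law of $X$.*

**Proof.** For (a), the quantile functions converge in $\mathcal L^2$.

If (b) fails, there are a number $c$ and subsets of $B$ and $B'$ of equal positive probability on which $Y>c$ and $Y<c$, respectively. Exchange the conditional laws of $Y$ on these subsets. The resulting $Y'$ has the law of $Y$, and
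$$E[Q(Y'-Y)]=E[(Q-w)(Y'-Y)]<0,$$
contrary to (1.1).

By (b), each event $\{Q>w\}$ in (c) is almost surely of the form $\{X<c_w\}$. This gives $q$, which is nonconstant since $\mathcal D(X)>0$. For any $Y$, the Hardy–Littlewood rearrangement inequality gives
$$E[q(X')Y]\ge E\big[q(X)F_Y^{-1}(F_X(X))\big]\ge EY-\mathcal D(Y),$$
with equality at $Y=X'$. □

We call $q$ a *profile* of $X$. It is a *step* if it is constant on each of $(-\infty,0)$ and $(0,\infty)$. A *point of decrease* of $q$ is a point with no neighborhood on which $q$ is constant. A profile that is not a step has a nonzero point of decrease.

**Proposition 2** (a rule for one concave function)**.** *Let $u$ be finite and concave with $u(0)=0$. Let $\mathcal C_1,\dots,\mathcal C_k$ be compact sets of laws on $[-1,1]$ with $H_u>c_i$ on $\mathcal C_i$. There are $L,\gamma>0$ and deterministic rules with $|x_t|\le L$ such that, uniformly over histories as $T\to\infty$:*

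(a) *$Eu(y)\ge-o(1)$;*

(b) *$Eu(y)\ge c_i+\gamma$ whenever $T$ is large and some $x\cdot r$ with $|x|\le1$ has its law in $\mathcal C_i$.*

**Proof.** A finite covering gives $L$ and $\gamma$ with $\max_{0\le\ell\le L}Eu(\ell X)\ge c_i+2\gamma$ on each $\mathcal C_i$. By [14], projected gradient ascent has average regret $O(T^{-1/2})$ for concave payoffs with bounded supergradients on a compact convex set. Applied to $x\mapsto u(x\cdot r_t)$, it gives
$$Eu(y)\ge\max_{|x|\le L}Eu(x\cdot r)-O(T^{-1/2}).$$
Both assertions follow. □

The obstructions need only two instruments and one change of regime. A *fork* consists of random variables $V_1,V_2$ and an event $A$ with $0<P(A)<1$. It defines two markets. On $A$ the returns are $(V_1,V_2)$ in both. On $A^c$ they are $(V_i,V_i)$ in market $i$. Holding $x$ on $A$ and a total position $b$ on $A^c$ yields
$$Y_i=Y_i(x,b)=1_A(x_1V_1+x_2V_2)+1_{A^c}\,bV_i .$$
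Let $K_1$ be the set of unit vectors $(x_1,x_2,b)$ with $|x_2|\ge|x_1|$, and $K_2$ the set with $|x_1|\ge|x_2|$.

**Proposition 3** (obstruction by a fork)**.** *Suppose that for $i=1,2$,*
$$\mathcal R_i(V_i)<0,\qquad\tilde{\mathcal R}_i(Y_i)>0\ \text{ on }K_i .$$
*Then the two pairs $(\mathcal D_i,\tilde{\mathcal D}_i)$ cannot be secured, even for $n=2$. If $V_1,V_2$ are bounded, it suffices that $\tilde{\mathcal R}_i(Y_i)\ge0$ on $K_i$.*

**Proof.** Since $K_i$ is compact, the strict inequalities survive truncation of $V_1,V_2$ at a high level. After rescaling, we may assume that all return vectors lie in the unit ball.

Form two random histories. They share a first stage of $\lfloor P(A)T\rfloor$ independent draws from the law of $(V_1,V_2)$ given $A$. History $i$ continues with independent draws from the law of $(V_i,V_i)$ given $A^c$. Run a rule on both with the same randomization, obtaining gains $y^i$. Let $\bar x$ be its average position in the first stage, and $\bar b_i$ its average total position in the second. We claim that, uniformly over rules,
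$$\tilde{\mathcal R}_i(y^i)\ge\tilde{\mathcal R}_i\big(Y_i(\bar x,\bar b_i)\big)-o(1)\quad\text{in probability}. \tag{3.1}$$

Given the realized positions, form $\hat Y=x_t\cdot\hat r$ by choosing a uniform date $t$ and a fresh return $\hat r$ from the law of its stage. Each moment of $y^i$ differs from the same moment of $\hat Y$ by an average of $T$ bounded martingale differences. Moments generate the weak topology on laws on $[-1,1]$. Hence $\tilde{\mathcal R}_i(y^i)-\tilde{\mathcal R}_i(\hat Y)\to0$ in probability, by Proposition 1(a).

Cyclically shifting the positions within each stage preserves the law of $\hat Y$. By convexity, averaging over these shifts does not increase $\tilde{\mathcal R}_i$. The averaging replaces positions by their stage averages. Rounding the stage length has a vanishing effect, so (3.1) follows.

For at least one $i$, the vector $(\bar x,\bar b_i)$ is a nonnegative multiple of a point of $K_i$. For any $\eta>0$, the probability that $\tilde{\mathcal R}_i(y^i)\le-\eta$ for both $i$ therefore tends to 0.

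On the other hand, by the law of large numbers, instrument $i$ passes the test $\mathcal R_i$ in history $i$ with a fixed margin, with probability tending to 1. Definition 1 would then make the preceding probability at least $1/3-o(1)$. □

The trader may know all the laws involved and the date of the change. Only the identity of the second regime is hidden.

**Proposition 4** (an alternative for two profiles)**.** *For $i=1,2$, let $X_i$ have a positive density on $\mathbb R$ and a profile $q_i$, with respect to $\mathcal D_i$, that is not a step. Let $F:\mathbb R^2\to\mathbb R^4$ be integrable for the product $\nu$ of their laws. Then at least one of the following holds.*

(a) *Some nonzero $\omega\in\mathbb R^4$ has $\omega\cdot F\ge0$ almost everywhere.*

(b) *There is a fork in which $V_i$ has the law of $X_i$, $E[1_AF(V_1,V_2)]=0$, and*
$$E[(1-q_i(V_i))Y_i]<\mathcal D_i(Y_i)\ \text{ on }K_i,\quad i=1,2. \tag{3.2}$$

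**Proof.** The vectors $\int hF\,d\nu$, for bounded $h$ with $\inf h>0$, form a convex set. If it omits 0, separation gives $\omega\neq0$ with $\int h\,(\omega\cdot F)\,d\nu\ge0$ for all such $h$. This implies (a).

Otherwise choose such an $h\le1/2$ with $\int hF\,d\nu=0$. Take $(V_1,V_2)$ with law $\nu$, and $A$ with $P(A\mid V_1,V_2)=h(V_1,V_2)$. The pair has a positive density on $\mathbb R^2$ conditionally on either $A$ or $A^c$.

Suppose (3.2) fails at a point of $K_1$. Then $q_1(V_1)\in\mathcal Q(Y_1)$. Let $a\ne0$ be a point of decrease of $q_1$. Proposition 1(b), with $w=q_1(a)$, gives
$$\sup_{\{V_1<a\}}Y_1\le\inf_{\{V_1>a\}}Y_1 .$$
If $x_2\ne0$, the two sides are $+\infty$ and $-\infty$. So $x_2=0$, and hence $x_1=0$. The left side is now at least $\max\{0,ba\}$, and the right side is at most $\min\{0,ba\}$. Thus $b=0$, which is impossible for a unit vector. The case of $K_2$ is symmetric. □

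## 4 Characterization of Trackable Scales

We use a class of test variables on which integrability causes no difficulty. Fix $\xi$ with density $\frac32(1+|v|)^{-4}$. Let $\mathcal X$ consist of the variables $f(\xi)$ with $f$ increasing and both $f$ and $f^{-1}$ Lipschitz on $\mathbb R$. This class is convex and is preserved by translations and positive multiples.

Its laws are exactly those whose density lies between two positive multiples of the density of $\xi$. Indeed, comparable densities have comparable tails, so $1+|f(v)|$ is comparable to $1+|v|$, and $f'$ is a ratio of the densities. Two consequences will be used.

- If $X$ is bounded and $\xi'$ is an independent copy of $\xi$, then $X+\xi'/k$ has the law of a member of $\mathcal X$.
- If $q$ is monotone and $q(X)\in\mathcal L^2$ for one $X\in\mathcal X$, then $q(\pm C(1+|\xi|))\in\mathcal L^2$ for every $C$. This supplies the domination for the limits and derivatives of expectations below.

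Fix a scale. Every $X\in\mathcal X$ with $EX>0$ has $\inf X=-\infty$, so it lies in exactly one of the sets
$$\mathcal B_s=\{X\in\mathcal X\mid EX=\mathcal D_s(X)\}.$$
Its profiles are taken with respect to that $\mathcal D_s$. They satisfy $q\ge0$ and $E[q(X)X]=0$, and consequently $q(0+)>0$. Thus $u(v)=\int_0^vq$ is a utility, and we write $j(q),J(q)$ for its slope ratios. Two profiles are *similar* if $q_2(v)=cq_1(\kappa v)$ almost everywhere for some $c,\kappa>0$. Similar profiles have the same slope ratios.

**Proposition 5** (comparison of profiles)**.** *In a trackable scale, let $q_1,q_2$ be profiles of $X_1\in\mathcal B_{s_1}$ and $X_2\in\mathcal B_{s_2}$, neither being a step. Then they are similar, or $J(q_1)\le j(q_2)$, or $J(q_2)\le j(q_1)$.*

**Proof.** Apply Proposition 4 to the four functions $q_i(v_i)v_k$, where $i,k\in\{1,2\}$. In case (b), $E[q_i(V_i)Y_i]=0$ for all positions, so (3.2) says that $\mathcal R_{s_i}(Y_i)>0$ on $K_i$. Adding a small positive constant to $V_1$ and $V_2$ preserves this and makes $\mathcal R_{s_i}(V_i)<0$. Proposition 3 then contradicts trackability.

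So case (a) holds. Rescale the profiles to have $q_i(0+)=1$, put $j_i=j(q_i)$, and let $i'$ denote the index other than $i$. There are coefficients, not all zero, such that
$$\sum_{i=1,2}v_i\big[b_iq_{i'}(v_{i'})-a_iq_i(v_i)\big]\ge0. \tag{4.1}$$
This holds at all pairs of continuity points, and passes to one-sided limits.

Letting $v_{i'}\to0\pm$ gives $v_i[b_iw-a_iq_i(v_i)]\ge0$ for $w\in\{1,j_{i'}\}$. Since $q_i$ is nonincreasing and nonconstant, $a_i\ge0$. If $a_i=0$, then $b_i=0$. If $a_i>0$, put $m_i=b_i/a_i$ and let $v_i\to0\pm$ to obtain
$$1\le m_i,\qquad m_ij_{i'}\le j_i .$$

If both $a_i$ are positive, these inequalities force $m_1=m_2=1$. Then (4.1) reads
$$[q_2(v_2)-q_1(v_1)]\,(a_1v_1-a_2v_2)\ge0 .$$
Letting $v_1$ approach $a_2v_2/a_1$ from both sides proves similarity.

If $a_{i'}=0$, only the $i$th term of (4.1) remains. Letting $v_i\to0\pm$ gives $1\le m_iq_{i'}\le j_i$ everywhere, so $J(q_{i'})\le j_i$. □

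**Theorem 1** (trackability and expected utility)**.** *A scale is trackable if and only if there are utilities $u_s$ and numbers $c_s\ge0$ such that*

(a) *for every bounded $X$, one has $EX>\mathcal D_s(X)$ exactly when $H_{u_s}(X)>c_s$;*

(b) *for $s<s'$, either $u_s=u_{s'}$ or $J(u_s)\le j(u_{s'})$.*

*If no member of the scale is a gain-loss deviation, then the scale is trackable if and only if (a) holds with one utility $u$ for all $s$. Deterministic rules suffice for a trackable scale, and any other scale fails already with two instruments.*

**Proof of sufficiency.** Fix $n$, $\varepsilon$ and finitely many levels. List their distinct utilities $u^1,\dots,u^k$ in order of first appearance as the level rises. Then $J(u^i)\le j(u^l)$ for $i<l$.

Apply Proposition 2 to each $u^i$, using the compact sets $\{\mathcal R_s\le-\varepsilon\}$ for its levels $s$. Let $y^i$ be the resulting gains, with a common bound $L$.

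Suppose a fixed portfolio has $\mathcal R_s\le-\varepsilon$, where $u_s=u^i$. For large $T$ we have $Eu^i(y^i)\ge c_s+\gamma$. The laws on $[-L,L]$ satisfying this inequality form a compact set, on which $\mathcal R_s<0$ by (a). Hence $\mathcal R_s(y^i)\le-\eta_0$, with $\eta_0>0$ independent of the history and of the chosen level.

For $l>i$, concavity gives $u^l(v)\le(u^l)'(0+)\,[v_+-j(u^l)v_-]$. Proposition 2(a) therefore implies
$$Ey^l_+-j(u^l)Ey^l_-\ge-o(1).$$
For any fixed $\delta>0$ and large $T$, the variable $Y=y^l+\delta$ thus has $EY_+>J(u^i)EY_-$. Since $J(u^i)$ is finite, $H_{u^i}(Y)=\infty$, and (a) gives $\mathcal R_s(y^l)<\delta$. For $l<i$, D5 gives $\mathcal R_s(y^l)\le L$.

Combine the rules with weights $M^l$, where $M=1+2L/\eta_0$. Sublinearity yields
$$\mathcal R_s\Big(\sum_lM^ly^l\Big)\le L\sum_{l<i}M^l-M^i\eta_0+o(1)\le-\tfrac12M^i\eta_0+o(1).$$
Rescaling the positions into the unit ball proves trackability.

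**Proof of necessity.** Write $\Gamma(X)=EX_+/EX_-$. For centered $Z\in\mathcal X$, the function $C\mapsto\Gamma(Z+C)$ increases continuously and strictly from 1 to $\infty$ on $[0,\infty)$.

*Step 1: bands.* Let $q$ be a profile that is not a step, and call the open interval $(j(q),J(q))$ its *band*. For any $X\in\mathcal X$, the function
$$\ell\mapsto E[q(\ell X)X],\qquad\ell>0, \tag{4.2}$$
is continuous. It is strictly decreasing because $q$ has a nonzero point of decrease and $X$ has full support. Its limits at $0$ and $\infty$ are
$$q(0+)EX_+-q(0-)EX_-\qquad\text{and}\qquad q(+\infty)EX_+-q(-\infty)EX_- .$$
It therefore has a zero $\ell(X)$ exactly when $\Gamma(X)$ is in the band. In that case $H_u(X)=Eu(\ell(X)X)>0$, where $u(v)=\int_0^vq$.

In particular, if $q$ is a profile of $X$, then $\Gamma(X)$ lies in its band. By Proposition 5, profiles with intersecting bands are similar. Distinct bands are thus disjoint. Choose one $q$, and hence one $u$, for each band, and let $O$ be the union of the bands. If $\Gamma(X)\in(1,\infty)\setminus O$, every profile of $X$ is a step.

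*Step 2: risk identifiers inside a band.* Suppose $\Gamma(X)$ is in the band of $q$. Since $E[QX]=0$, there are only two candidates for $Q\in\mathcal Q(X)$. They are the multiples with mean 1 of
$$1_{\{X>0\}}+\Gamma(X)1_{\{X<0\}}\qquad\text{and}\qquad q(\ell(X)X). \tag{4.3}$$
The candidates are distinct and $\mathcal Q(X)$ is nonempty and convex. Exactly one of them therefore occurs. We show that it is always the second.

Join $X$ to a variable having profile $q$ by a path $X_\tau$, $0\le\tau\le1$, interpolating linearly both the centered parts and the values of $\Gamma$. Then $X_\tau$, its level $s_\tau$, and $\ell(X_\tau)$ are continuous in $\tau$, each being determined by a continuous, strictly monotone equation. Both candidates are continuous in $\mathcal L^2$.

By (1.1), the set of $\tau$ where a given candidate occurs is closed. The two sets partition $[0,1]$, and the second is nonempty. So it is the whole interval.

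*Step 3: paths at a fixed level.* Any two members of $\mathcal B_s$ are joined by a path $X_\tau=Z_\tau+\mathcal D_s(Z_\tau)$, where $Z_\tau$ is the segment between their centered parts. This path is Lipschitz, as is $\Gamma(X_\tau)$.

For $Q\in\mathcal Q(X_\tau)$ we have $E[QX_{\tau'}]\ge0$ for all $\tau'$, with equality at $\tau$. Hence, for almost every $\tau$,
$$E[Q\dot X_\tau]=0. \tag{4.4}$$
Where $\Gamma(X_\tau)\notin O$, the identifier is the first one in (4.3), and (4.4) says that the derivative of $\Gamma(X_\tau)$ vanishes. The values of $\Gamma(X_\tau)$ outside $O$ thus form a null set.

Where $\Gamma(X_\tau)$ is in a band, $H_u(X_\tau)$ is locally Lipschitz, since $\ell(X_\tau)$ is continuous. With $\ell=\ell(X_\tau)$, the function $\tau'\mapsto Eu(\ell X_{\tau'})$ touches it from below at $\tau$. Its derivative is therefore $\ell E[q(\ell X_\tau)\dot X_\tau]$ almost everywhere, and this vanishes by Step 2 and (4.4). So $H_u(X_\tau)$ is a positive constant as long as the path stays in the band.

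The path cannot reach the lower endpoint $j(q)$ from inside the band. At that endpoint (4.2) is negative for every $\ell>0$. Approaching it would force $\ell(X_\tau)\to0$, and hence $H_u(X_\tau)\to0$.

*Step 4: the level sets.* The set $I_s=\Gamma(\mathcal B_s)$ is an interval. By Step 3, it has no nondegenerate subinterval disjoint from $O$, and it omits the lower endpoint of every band that it meets. In particular it meets at most one band. Consequently, either $I_s$ is one point outside $O$, or it meets a band $(j,J)$ and is contained in $(j,J]$.

In the second case $J\notin I_s$. Otherwise, by Definition 2, a slightly higher level $s'$ would have $I_{s'}$ containing both a point of $(j,J)$ and a point above $J$, which has just been excluded.

There are now two cases.

1. If $I_s=\{\rho\}$ with $\rho\notin O$, put $u_s(v)=v_+-\rho v_-$ and $c_s=0$.
2. If $I_s$ lies in a band, let $u_s$ be the utility of that band and $c_s$ the constant value of $H_{u_s}$ on $\mathcal B_s$.

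The bands and the points outside $O$ partition $(1,\infty)$, and $\Gamma(Z+\mathcal D_s(Z))$ increases with $s$. This proves (b).

*Step 5: bounded variables.* Every member of $\mathcal X$ is a translate of a member of $\mathcal B_s$. An upward translation makes $H_{u_s}>c_s$, and a downward one leaves $H_{u_s}\le c_s$. So the equivalence in (a) holds on $\mathcal X$.

Let $X$ be bounded and put $X_k=X+\xi'/k$. If $\mathcal R_s(X)<0$, then $\mathcal R_s(X_k)<0$ for large $k$. Jensen's inequality gives $H_{u_s}(X)\ge H_{u_s}(X_k)>c_s$.

Conversely, suppose $Eu_s(\ell X)>c_s$. Then $Eu_s(\ell(X_k-\delta))>c_s$ for some $\delta>0$ and all large $k$. Hence $\mathcal R_s(X_k)<-\delta$, and $\mathcal R_s(X)\le-\delta$. This proves (a).

Finally, every $\rho\in(1,\infty)$ belongs to some $I_s$. If $\rho\notin O$, that $\mathcal D_s$ is a gain-loss deviation. When the scale has no such member, $O=(1,\infty)$. This must be a single band, so one utility serves all levels. Trackability was used only through Proposition 3, that is, with two instruments. □

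When there is a single utility, Step 2 also identifies the generalized betas of [11, Definition 3]. For a master fund with excess return $X^*\in\mathcal B_s$, an instrument with excess return $V$ has
$$\beta=\frac{\operatorname{covar}(V,\,u'(\ell X^*))}{\operatorname{covar}(X^*,\,u'(\ell X^*))},\qquad\ell=\ell(X^*).$$
These are the marginal-utility betas familiar from Rubinstein [12].

A *mixed CVaR deviation* is a deviation measure of the form $\int_{(0,1)}\mathrm{CVaR}_\alpha(X-EX)\,d\pi(\alpha)$, with $\pi$ a nonnegative measure.

**Theorem 2** (CVaR among its mixtures)**.** *A mixed CVaR deviation belongs to some trackable scale if and only if it equals $\mathrm{CVaR}_\alpha(X-EX)$ for a single $\alpha\in(0,1)$.*

**Proof.** Example 1 and Theorem 1 give sufficiency.

Conversely, let a member $\mathcal D_s$ of a trackable scale be a mixture. It is additive on $\mathcal X$, whose members are comonotone. Take $q_0(\xi)\in\mathcal Q(\xi)$ for $\mathcal D_s$. For $f(\xi)\in\mathcal X$ and large $C$, we also have $C\xi-f(\xi)\in\mathcal X$. The inequalities (1.1) for these two variables add up to an equality. Hence $q_0(\xi)$ is a risk identifier of every member of $\mathcal X$, and
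$$\mathcal B_s=\{f(\xi)\in\mathcal X\mid E[q_0(\xi)f(\xi)]=0\}.$$

Let $N$ be the set of points of decrease of $q_0$. We claim that, on $\mathcal B_s$, the restriction of $f$ to $N$ is unique up to a positive factor. In case 1 of Step 4, all profiles are steps, so $f=0$ on $N$.

In case 2, rescale $f(\xi),g(\xi)\in\mathcal B_s$ to have $\ell=1$, so that both have expected utility $c_s$. Their midpoint is in $\mathcal B_s$ and has expected utility at most $c_s$. Thus $u_s$ is affine between $f(v)$ and $g(v)$ for almost every $v$. For $a\in N$, Step 2 shows that $u_s$ is not affine near $f(a)$. If $g(a)\ne f(a)$, then $f(a)$ lies strictly between $f(v)$ and $g(v)$ for an interval of values $v$, a contradiction. The claim follows.

Suppose $N$ contained points $a<a'$. A small Lipschitz perturbation $h$ of $f$ with $E[q_0(\xi)h(\xi)]=0$ could change the direction of the nonzero vector $(f(a),f(a'))$. This contradicts the claim, so $N=\{a\}$ and $q_0$ takes two values.

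If both values were positive, varying the slopes of $f$ on the two sides of $a$ would give either sign to $f(a)=-E[q_0(\xi)(f(\xi)-f(a))]$. This again contradicts the claim. Hence $q_0=\alpha^{-1}1_{(-\infty,a)}$, with $\alpha=P(\xi<a)$. The asserted formula follows on $\mathcal X$, and then everywhere by law invariance and continuity. □

## 5 Applications to the Basic Portfolio Model

In the basic model of [11], one deviation measure is fixed and the master fund maximizes $EX/\mathcal D(X)$. The family $s\mathcal D$ is not a scale, and D5 is no longer assumed. We measure how much of the hindsight ratio a trader can keep.

**Definition 3** (efficiency)**.** *For $s_0>0$, let $e_{\mathcal D}(s_0)$ be the supremum of the $\theta\in(0,1]$ for which the pairs $(s\mathcal D,\theta s\mathcal D)$, $0<s\le s_0$, can be secured. It is 0 if there is no such $\theta$.*

Small $s_0$ corresponds to short trading periods, over which premia are small relative to fluctuations.

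**Theorem 3** (efficiency at small risk premia)**.**

(a) *Suppose that, for some $1\le p\le2$ and $a,b\ge0$ not both zero,*
$$\mathcal D(X)=\big\|\,a[X-EX]_++b[X-EX]_-\big\|_p . \tag{5.1}$$
*Then $e_{\mathcal D}(s_0)\ge1/(1+(a+b)s_0)$.*

(b) *For every other $\mathcal D$ there is $\theta_0<1$ such that $e_{\mathcal D}(s_0)\le\theta_0$ for all $s_0>0$. Two instruments suffice for this bound.*

**Proof.** Write $N_p(X)=\|aX_++bX_-\|_p$.

(a) When $EX\ge0$, sublinearity gives
$$N_p(X)\le\mathcal D(X)+aEX,\qquad\mathcal D(X)\le N_p(X)+bEX.$$
With $\kappa=s/(1+as)$, it follows that
$$EX>s\mathcal D(X)\ \Longrightarrow\ EX>\kappa N_p(X)\ \Longrightarrow\ EX>\frac{s\,\mathcal D(X)}{1+(a+b)s}.$$

For $p>1$, take $u(v)=v-(av_++bv_-)^p/p$ and $p'=p/(p-1)$. Maximizing in $\ell$ shows that the middle condition is equivalent to $H_u(X)>\kappa^{p'}/p'$. One function $u$ thus serves all levels. Proposition 2 transfers the middle condition from a fixed portfolio to $y$, and compactness supplies a margin as in Theorem 1.

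For $p=1$, use an exponent $\tilde p>1$ close to 1. By Dini's theorem, $N_{\tilde p}\to N_1$ uniformly on laws on $[-1,1]$. The middle condition therefore persists on the finitely many compact sets involved. The conclusion for $y$ follows because $N_1(y)\le N_{\tilde p}(y)$.

(b) We assume $\sup_{s_0}e_{\mathcal D}(s_0)=1$ and derive (5.1). Let $Z_1,Z_2\in\mathcal X$ be centered, with profiles $q_i$ that are not steps. Put $\psi_i=1-q_i$, choose $\lambda_1,\lambda_2>0$, and set $\chi_i=\lambda_i\psi_i$. Apply Proposition 4 to the four functions
$$v_k,\qquad[\chi_1(v_1)-\chi_2(v_2)]\,v_k,\qquad k=1,2.$$

Suppose alternative (b) of that proposition holds. By compactness there is $\theta_0\in(0,1)$ with $E[\psi_i(V_i)Y_i]\le\theta_0\mathcal D(Y_i)$ on $K_i$, where $\mathcal D(Y_i)>0$. Add small premia by setting
$$V_i^\delta=V_i+\delta\,E[\chi_i(V_i)V_i\mid1_A].$$
The four moment conditions give
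$$EY_i^\delta=\delta\lambda_iE[\psi_i(V_i)Y_i],\qquad EV_i^\delta=\delta\lambda_i\mathcal D(V_i).$$
For $\theta>\theta_0$, choose $\beta\in(\theta_0/\theta,1)$ and put $s_i=\beta\delta\lambda_i$. For all small $\delta>0$, Proposition 3 applies to the pairs $(s_i\mathcal D,\theta s_i\mathcal D)$. Thus $e_{\mathcal D}\le\theta_0$ everywhere, contrary to assumption.

We therefore have coefficients, not all zero, with
$$\sum_{i=1,2}v_i\big[b_i+a_i(\chi_i(v_i)-\chi_{i'}(v_{i'}))\big]\ge0 .$$
Let $\Delta_i=[\chi_i(0-),\chi_i(0+)]$. Letting $v_{i'}\to0\pm$ shows that $a_i\ge0$, and that $a_i=0$ forces $b_i=0$. If $a_i>0$, then also letting $v_i\to0\pm$ gives $\Delta_{i'}\subset\Delta_i+m_i$, where $m_i=b_i/a_i$. There are two possibilities.

1. One coefficient $a_{i'}$ vanishes. Then the whole range of $\chi_{i'}$ lies in $\Delta_i+m_i$.
2. Both are positive. Then $m_2=-m_1$ and $[\chi_1(v_1)+m_1-\chi_2(v_2)](a_1v_1-a_2v_2)\ge0$. With $\kappa=a_2/a_1$, this gives
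$$\chi_2(v)=\chi_1(\kappa v)+m_1\quad\text{almost everywhere}. \tag{5.2}$$

Take $\psi_1=\psi_2=\psi$, $\lambda_1=1$ and $\lambda_2=\lambda<1$. The total oscillation of $\psi$ exceeds its jump at 0, so the first possibility is excluded for $\lambda$ close to 1. Comparing jumps in (5.2) shows that $\psi$ is continuous at 0. This applies to every profile that is not a step, so the first possibility never occurs.

Put $\varphi=\psi-\psi(0)$, taken right-continuous. For each $\lambda\in(0,1)$, (5.2) gives $\varphi(\kappa v)=\lambda\varphi(v)$ for all $v$, and monotonicity forces $\kappa<1$. Choose $v_0$ with $\varphi(v_0)\ne0$. Iteration and monotonicity give
$$\lim_{t\downarrow0}\frac{\log|\varphi(tv_0)|}{\log t}=\frac{\log\lambda}{\log\kappa}.$$
The right side is thus a constant $p-1>0$, independent of $\lambda$. Hence $\varphi(tv)=t^{p-1}\varphi(v)$ for all $t\in(0,1)$, and
$$\varphi(v)=a^pv_+^{p-1}-b^pv_-^{p-1}$$
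for some $a,b\ge0$. By (5.2) with $\lambda_1=\lambda_2$, every other profile that is not a step gives a positive multiple of this same $\varphi$.

For centered $Z\in\mathcal X$, there are now at most two candidates for a subgradient $1-Q$:
$$\frac{\mathcal D(Z)}{E[\phi(Z)Z]}\,\big(\phi(Z)-E\phi(Z)\big),\qquad\phi=\varphi\ \text{ or }\ \phi=\operatorname{sign}.$$
They are distinct and continuous along segments. As in Step 2 of Theorem 1, exactly one occurs at each $Z$, and the same choice of $\phi$ occurs everywhere. If all profiles are steps, that choice is $\phi=\operatorname{sign}$, and we set $p=a=b=1$.

In either case $E[\phi(Z)Z]=N_p(Z)^p$. Along a segment of centered members of $\mathcal X$, almost everywhere,
$$\frac d{d\tau}\log\mathcal D(Z_\tau)=\frac{E[\phi(Z_\tau)\dot Z_\tau]}{N_p(Z_\tau)^p}=\frac d{d\tau}\log N_p(Z_\tau).$$
So $\mathcal D/N_p$ is constant on these variables, and the constant can be absorbed into $a,b$.

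Since $\phi(\xi)\in\mathcal L^2$ and $\xi$ is symmetric, $\xi\in\mathcal L^p$. The approximation $X+\xi'/k$ therefore gives (5.1) for bounded $X$. The bound $\mathcal D(X)\le C\|X\|_2$, applied to $\pm1_B$ with $P(B)\to0$, forces $p\le2$. Continuity extends (5.1) to $\mathcal L^2$. □

**Example 3** (semideviations and mean absolute deviation)**.** *The lower and upper standard semideviations have efficiency at least $1/(1+s_0)$. Mean absolute deviation has efficiency at least $1/(1+2s_0)$.*

**Detail.** Take $(p,a,b)=(2,0,1)$, $(2,1,0)$ and $(1,1,1)$ in Theorem 3. □

For standard deviation the argument in (a) loses nothing, because $EX/\|X\|_2$ is an increasing function of the Sharpe ratio. This is the familiar regression description of the classical master fund [3].

**Example 4** (CVaR deviation at a fixed level)**.** *For $\mathcal D(X)=\mathrm{CVaR}_\alpha(X-EX)$ with $0<\alpha\le1/4$, one has $e_{\mathcal D}(s_0)\le3/4$ for every $s_0>0$.*

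**Detail.** Let $P(A)=1/2$, let $B\subset A$ have small probability $2\alpha\gamma$, and let $\zeta$ be an independent fair sign. For small $\delta>0$, put
$$V_1=\gamma^{-1}\zeta1_B+2\delta1_A,\qquad V_2=\zeta1_{B^c}+\delta1_A+3\delta1_{A^c}.$$
Then $EV_i=i\delta$ and $\mathcal D(V_i)=1+O(\delta)$. Let $w_1=|x_1|+|x_2|$ and $w_2=|x_1|+|b|$. On $K_1$ and $K_2$, respectively,
$$EY_1=\delta(x_1+\tfrac12x_2)\le\tfrac34\delta w_1,\qquad EY_2=\delta(x_1+\tfrac12x_2+\tfrac32b)\le\tfrac32\delta w_2 .$$

To bound $\mathcal D(Y_i)$ from below, average the loss over an event of probability $\alpha$. Build it from the losing half of $B$ and part of the losing half of $A\setminus B$ (for $i=1$) or of $A^c$ (for $i=2$). There is enough room because $\alpha\le1/4$. This gives $\mathcal D(Y_i)\ge(1-\gamma-O(\delta))w_i$ on $K_i$.

For any $\theta>3/4$ and sufficiently small $\gamma$ and $\delta$, the bounded case of Proposition 3 applies to $(s_i\mathcal D,\theta s_i\mathcal D)$ with $s_i=(1-\gamma)i\delta$. □

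The CVaR master funds thus behave differently one at a time and as a family. With $\alpha\le1/4$ fixed, no rule can guarantee more than three quarters of the hindsight ratio. When performance is rated by the smallest $\alpha$ at which the gains are acceptable, the hindsight rating can be matched. We have not determined the exact efficiency at a fixed $\alpha$. Deviation measures that are not finite on $\mathcal L^2$, such as the worst-case deviations in [11], lie outside these results.

## References

[1] F. Bellini, B. Klar, A. Müller, E. Rosazza Gianin, Generalized Quantiles as Risk Measures, *Insurance: Mathematics and Economics* 54 (2014), 41–48.

[2] A.E. Bernardo, O. Ledoit, Gain, Loss, and Asset Pricing, *Journal of Political Economy* 108 (2000), 144–172.

[3] M. Britten-Jones, The Sampling Error in Estimates of Mean-Variance Efficient Portfolio Weights, *Journal of Finance* 54 (1999), 655–671.

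[4] A. Černý, Generalised Sharpe Ratios and Asset Pricing in Incomplete Markets, *European Finance Review* 7 (2003), 191–233.

[5] C. Chen, J. Shen, Z. Deng, L. Lei, Adversarially Robust Control of Conditional Value-at-Risk via Rockafellar-Uryasev Conformal Inference, arXiv:2606.00320, 2026.

[6] A. Cherny, D. Madan, New Measures for Performance Evaluation, *Review of Financial Studies* 22 (2009), 2571–2606.

[7] E. Even-Dar, M. Kearns, J. Wortman, Risk-Sensitive Online Learning, in *Algorithmic Learning Theory*, Springer, 2006.

[8] M. Kupper, W. Schachermayer, Representation Results for Law Invariant Time Consistent Functions, *Mathematics and Financial Economics* 2 (2009), 189–210.

[9] A. Mafusalov, S. Uryasev, Buffered Probability of Exceedance: Mathematical Properties and Optimization, *SIAM Journal on Optimization* 28 (2018), 1077–1103.

[10] S. Mannor, J.N. Tsitsiklis, J.Y. Yu, Online Learning with Sample Path Constraints, *Journal of Machine Learning Research* 10 (2009), 569–590.

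[11] R.T. Rockafellar, S. Uryasev, M. Zabarankin, Optimality Conditions in Portfolio Analysis with Generalized Deviation Measures, *Research Report 2004-7*, Department of Industrial and Systems Engineering, University of Florida, 2004.

[12] M. Rubinstein, The Valuation of Uncertain Income Streams and the Pricing of Options, *Bell Journal of Economics* 7 (1976), 407–425.

[13] G. Uziel, R. El-Yaniv, Growth-Optimal Portfolio Selection under CVaR Constraints, arXiv:1705.09800, 2017.

[14] M. Zinkevich, Online Convex Programming and Generalized Infinitesimal Gradient Ascent, in *Proceedings of the 20th International Conference on Machine Learning*, 2003.
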